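# Demonstration-Regularized RL at One Bit per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to use demonstrations in reinforcement learning (RL) is to train a checkpoint on them, discard them, and regularize RL toward the checkpoint. This paper determines how much the checkpoint must remember when the task is simple but the expert is not. For horizon $H$ and a value class of complexity $d$, we turn $N$ demonstrations of an arbitrary expert into a $B$-bit reference policy. This reference is within trajectory KL-divergence $\tilde O(dH/N_{\rm eff})$ of a policy essentially as good as the expert, where $N_{\rm eff}=\min\{N,B/H\}$. KL-regularized RL then has a sample complexity proportional to $1/(N_{\rm eff}\,\varepsilon^2)$. We prove a lower bound that matches this trade-off up to logarithmic factors and holds for every way of writing and using a checkpoint. Thus about one bit per demonstrated action is sufficient, however large the observations are, and it is necessary already for sparse linear rewards. Linear Markov decision processes behave differently: for an optimal expert, $\tilde O(dH)$ bits preserve the $1/N$ rate. Finally, under a limit on the checkpoint size, running RL before imitation can be exponentially more efficient than the usual order.

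## 1 Introduction

Expert demonstrations can sharply reduce the number of episodes that reinforcement learning (RL) needs. Some methods keep the demonstrations available throughout RL (Hester et al., 2018; Liu et al., 2025). Others, including the usual recipe for language models (Stiennon et al., 2020), work in two stages. They train a checkpoint on the demonstrations, discard the data, and run RL with a Kullback-Leibler (KL) penalty toward the checkpoint.

Tiapkin et al. (2024) proved that the second approach helps. With $N$ demonstrations, their method finds an $\varepsilon$-optimal policy of a linear Markov decision process (MDP) in $\tilde O(H^6d^3/(N\varepsilon^2))$ episodes. They stress that all prior information passes through a single behavior cloning policy. Their analysis places the expert in a small policy class, so a checkpoint whose size barely grows with $N$ can hold the whole expert.

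However, experts are often more complicated than their tasks. They have habits that do not affect the reward, and the first stage cannot tell these habits from the choices that matter. Can the demonstrations of such an expert be compressed before RL without losing their value, and to what size? We answer this by determining the trade-off between demonstrations, checkpoint bits and episodes.

**Imitation without a model of the expert** Sharp guarantees for behavior cloning assume a realizable expert (Foster et al., 2024). An alternative, going back to Syed & Schapire (2007), plays a game against a class of rewards. Moulin et al. (2025) use a class of action-value functions and match any expert with order $\varepsilon^{-2}$ samples for linear classes and $\varepsilon^{-4}$ for general ones. Joshi et al. (2025) obtain a $1/N$ rate in contextual bandits with an optimal expert. These works have no subsequent RL stage and put no limit on the size of the learned policy.

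**Capacity of fine-tuning** Morris et al. (2026) argue informally that supervised fine-tuning needs more capacity than RL, because a demonstration does not indicate which of its features are relevant. In supervised learning, Brown et al. (2021) use one-way communication arguments to show that memorizing irrelevant data can be necessary. To our knowledge, the number of episodes that a small checkpoint costs has not been quantified before.

**Surrogate experts** A small checkpoint cannot be close to an arbitrary expert in KL-divergence. We show that it can be close to another policy that is just as good, which is all that demonstration-regularized RL needs. Our construction follows the two-player scheme of the imitation methods above and the boosting argument of Trevisan et al. (2009). The new ingredient is a payoff whose mean under the current policy is negative in proportion to its second moment. This gives fast rates in the number of demonstrations and in the number of bits simultaneously.

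Our results are the following.

- For any expert and general value classes, we build a $B$-bit reference policy within KL-divergence $\tilde O(dH/N_{\rm eff})$ of a surrogate expert, where $N_{\rm eff}=\min\{N,B/H\}$. Regularized RL inherits the rate $1/(N_{\rm eff}\,\varepsilon^2)$ (Theorems 1 and 3).
- No two-stage method improves on this trade-off in the worst case, up to logarithmic factors (Theorem 4 and Corollary 1).
- In linear MDPs, $\tilde O(dH)$ bits retain a $1/N$ rate for any optimal expert (Theorems 2 and 3).
- Exchanging the two stages can save exponentially many episodes (Theorem 5).

## 2 Setting

**MDPs** An episodic MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H$, an initial law $p_0$ and transitions $p_h$. Observed rewards lie in $[0,1]$ and have means $r_h(s,a)$. The learner knows a class containing the MDP. Two kinds of classes will serve as examples.

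**Definition 1** (Exogenous class). The state $s_h$ is drawn independently of the past, and $r_h$ belongs to a known finite set $\mathcal R_h$ with $\log|\mathcal R_h|\le d$. For $H=1$ this is a contextual bandit.

**Definition 2** (Linear MDP; Jin et al., 2020). Rewards and transitions are linear in known features $\psi(s,a)\in\mathbb R^d$ with $\|\psi\|_2\le1$. The normalization is such that, for every $V:\mathcal S\to[0,H]$, we have $r_h+p_hV=\psi^\top\theta$ for some $\|\theta\|_2\le2H\sqrt d$.

**Policy & value functions** We write $p_hV(s,a)$ and $\pi_hQ(s)$ for expectations over the next state and the action. The functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ are the usual ones. A value without a step index is averaged over the initial state, as in $V^\pi=p_0V_1^\pi$. The gaps are $g_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. Learners output Markov policies or mixtures of them.

**Regularized values** For a Markov reference policy $\tilde\pi$, let
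$$\mathrm{KL}_{\rm traj}(\pi\|\tilde\pi)=\mathbb E_\pi\sum_{h=1}^H\mathrm{KL}\big(\pi_h(s_h)\,\|\,\tilde\pi_h(s_h)\big).$$
For $\lambda>0$, the maximum $V^\star_{\tilde\pi,\lambda}$ of $V^\pi_{\tilde\pi,\lambda}=V^\pi-\lambda\,\mathrm{KL}_{\rm traj}(\pi\|\tilde\pi)$ is given by the regularized Bellman equations (Neu et al., 2017):
$$Q^\star_{\tilde\pi,\lambda,h}=r_h+p_hV^\star_{\tilde\pi,\lambda,h+1},\qquad V^\star_{\tilde\pi,\lambda,h}=\lambda\log\tilde\pi_h\exp\big(Q^\star_{\tilde\pi,\lambda,h}/\lambda\big),\tag{1}$$
with zero terminal value. Both functions take values in $[0,H-h+1]$. The maximizer is proportional to $\tilde\pi_h\exp(Q^\star_{\tilde\pi,\lambda,h}/\lambda)$.

**Demonstrations** The learner receives $N$ independent reward-free trajectories of an expert $\pi^{\rm E}$. The expert may be stochastic and history-dependent, and it need not belong to any known class. We set $\varepsilon_{\rm E}=V^\star-V^{\pi^{\rm E}}$.

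**Definition 3** (Two-stage algorithm). An encoder maps the demonstrations to a checkpoint $W\in\{0,1\}^B$. An agent receives $W$, plays $T$ episodes with rewards, and outputs a policy $\hat\pi$. The two stages may share a random seed, and their computation is unrestricted. The algorithm is $(\varepsilon,\delta)$-PAC if $V^\star-V^{\hat\pi}\le\varepsilon$ with probability at least $1-\delta$, for every MDP in the class and every expert with $\varepsilon_{\rm E}\le\varepsilon/4$.

Throughout, $\varepsilon,\delta\in(0,1)$ and $d\ge1$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the problem parameters, including $A$ and $N$.

## 3 Compressing demonstrations

In this section we construct the checkpoint. Our only assumption concerns the environment.

**Assumption 1.** There are known classes $\mathcal Q_h$ of functions $\mathcal S\times\mathcal A\to[0,H-h+1]$ that contain $Q^\star_{\tilde\pi,\lambda,h}$ for all $\tilde\pi$ and $\lambda$. Their sup-norm covering numbers satisfy $\log\mathcal N(\alpha,\mathcal Q_h)\le d\log(R/\alpha)$ for all $\alpha\in(0,1)$.

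The first part holds if the classes are *complete*, meaning that $r_h+p_hV\in\mathcal Q_h$ for all $V:\mathcal S\to[0,H-h]$. The assumption therefore covers exogenous classes, finite MDPs ($d=SA$) and linear MDPs. It also covers linear MDPs whose feature map is an unknown element of a finite set $\Phi$, with $d$ increased by $\log|\Phi|$.

**Likelihood gain** Let $\nu_h$ be the law of $(s_h,a_h)$ under the expert. For a one-step policy $\pi$ and a bounded function $f$, define
$$G_h(\pi,f)=\mathbb E_{(s,a)\sim\nu_h}\big[f(s,a)-\log\pi e^{f}(s)\big].$$
This is the gain in expected log-likelihood from reweighting $\pi$ by $e^f$. Telescoping (1) along an expert trajectory gives
$$V^{\pi^{\rm E}}-V^\star_{\tilde\pi,\lambda}=\sum_{h=1}^H\mathbb E_{\nu_h}\big[Q^\star_{\tilde\pi,\lambda,h}(s,a)-V^\star_{\tilde\pi,\lambda,h}(s)\big]=\lambda\sum_{h=1}^HG_h\big(\tilde\pi_h,Q^\star_{\tilde\pi,\lambda,h}/\lambda\big).\tag{2}$$
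Identities of this kind are standard in imitation learning (see, e.g., Garg et al., 2021). Here, (2) shows that the reference need not fit the expert. It is enough that no rescaled value function improves its fit.

To find such a reference, set $K=\log(eA(N+1))>2$ and define the payoff
$$u_{\pi,f}(s,a)=\max\Big\{-1,\ \frac{f(s,a)-\log\pi e^f(s)}{K}\Big\}.$$
Algorithm 1 combines multiplicative updates in the style of Cesa-Bianchi et al. (2007) with the uniform mixing of Herbster & Warmuth (1998).

> **Algorithm 1: Compress (one step $h$)**
>
> 1. **Input:** $N$ pairs drawn from $\nu_h$, a finite set $\mathcal F$ of bounded functions, and an integer $1\le k\le N$.
> 2. Set $\eta=1/16$ and $b=\lfloor N/k\rfloor$. Let $\pi^1$ be the uniform policy and $w$ the uniform law on $\mathcal F$.
> 3. For $t=1,\dots,k$:
>    - For each of the next $b$ unused pairs $z$, record $w$ and then update $w(f)\propto w(f)/(1-\eta\,u_{\pi^t,f}(z))$.
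>    - Draw $f_t$ from the average $\bar w_t$ of the $b$ laws recorded in this round.
>    - With $u_t=u_{\pi^t,f_t}$ and $v_t=u_t+u_t^2/2$, set
> $$\pi^{t+1}(a|s)=\frac{k}{k+1}\cdot\frac{\pi^t(a|s)\,(1+\eta v_t(s,a))}{1+\eta\,\pi^tv_t(s)}+\frac1{(k+1)A}.$$
> 4. **Output:** the indices of $f_1,\dots,f_k$. They determine $\bar\pi=\frac1k\sum_{t\le k}\pi^t$.

**Proposition 1.** The policy $\bar\pi$ satisfies $\bar\pi\ge e^{-K}$. With probability at least $1-\delta$,
$$\max_{f\in\mathcal F}G_h(\bar\pi,f)\le16K\left(\frac{4\log(3|\mathcal F|/\delta)}{N}+\frac{\log(3eA/\delta)}{k}\right).$$

### 3.1 General value classes

Fix a tolerance $\xi\in(0,1)$, and let
$$\lambda_0=\frac{\xi}{HK},\qquad\Lambda=\big\{2^j\lambda_0:\ 0\le j\le\lceil\log_2(N/\lambda_0)\rceil\big\}.$$
Let $\mathcal F_h$ consist of the functions $Q/\lambda$, where $\lambda\in\Lambda$ and $Q$ ranges over a minimal $\xi/(2H)$-cover of $\mathcal Q_h$. An index takes $\ell=1+\max_h\lfloor\log_2|\mathcal F_h|\rfloor=\tilde O(d)$ bits.

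We run Algorithm 1 at every step with $k=\min\{N,\lfloor B/(H\ell)\rfloor\}$ and call the resulting policy $\tilde\pi$. If $k=0$, we take $\tilde\pi$ uniform and read $1/k$ as $\infty$. The checkpoint has at most $B$ bits.

**Theorem 1.** Under Assumption 1, for any expert, with probability at least $1-\delta$ there is a Markov policy $\pi^\dagger$ such that
$$V^{\pi^\dagger}\ge V^{\pi^{\rm E}}-\xi\qquad\text{and}\qquad\mathrm{KL}_{\rm traj}(\pi^\dagger\|\tilde\pi)\le\kappa,$$
where
$$\kappa=HK\min\left\{1,\ \frac{128(\ell+\log(3H/\delta))}{N}+\frac{32\log(3eAH/\delta)}{k}\right\}=\tilde O\left(H\min\Big\{1,\frac{d}{N_{\rm eff}}\Big\}\right).$$

For $B=NH$, this is the rate $\tilde O(dH/N)$ that Tiapkin et al. (2024) obtain for a realizable expert. Storing the dataset would not achieve this size, since a single state may take arbitrarily many bits. The proofs for this section are in Appendix A.

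**Remark 1** (Finite model classes). Assumption 1 is unnecessary if the MDP belongs to a known finite set $\mathfrak M$ and $N\ge H$. Build $\tilde\pi$ backward in $h$, with a separate batch of demonstrations for each step. In each model, $Q^\star_{\tilde\pi,\lambda,h}$ depends only on the steps already built. Let $\mathcal F_h$ contain the function $Q^\star_{\tilde\pi,\lambda,h}/\lambda$ for every model and every $\lambda\in\Lambda$. The same proof gives Theorem 1 with $d=1+\log|\mathfrak M|$ and $\lfloor N/H\rfloor$ in place of $N$.

### 3.2 Linear MDPs

In linear MDPs, ordinary behavior cloning gives a much smaller checkpoint, even though its model of the expert is wrong. Let $\sigma_w(a|s)\propto\exp(\psi(s,a)^\top w)$, and let $\mathcal L_h(w)$ be the average negative log-likelihood of $\sigma_w$ on the demonstrations at step $h$.

Set $\alpha=\xi/(4eH^2\sqrt d)$. A minimizer of $\mathcal L_h(w)+\alpha\|w\|_2$ lies in the ball of radius $\alpha^{-1}\log A$. Round it to the nearest point $w_h$ of a minimal $\alpha$-net of that ball, and set
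$$\tilde\pi_h=\frac{N\sigma_{w_h}+1/A}{N+1}.$$
This checkpoint fits in $B_{\rm lin}=H\lceil d\log_2(1+2\alpha^{-2}\log A)\rceil=\tilde O(dH)$ bits.

**Theorem 2.** In a linear MDP, for any expert and any fixed $\lambda>0$, with probability at least $1-2\delta$,
$$V^\star-V^\star_{\tilde\pi,\lambda}\le\frac{e\,\varepsilon_{\rm E}}{\delta}+\xi+\lambda\kappa_{\rm lin},\qquad\kappa_{\rm lin}=\frac{5H^3K\,(B_{\rm lin}+\log(H/\delta))}{N}=\tilde O\Big(\frac{dH^4}{N}\Big).$$

## 4 Demonstration-regularized RL with a bounded checkpoint

In this section we convert the guarantees above into numbers of episodes. The second stage is the reduction of Tiapkin et al. (2024) to regularized best policy identification (BPI).

**Definition 4** (Regularized complexity). A class has regularized complexity $\mathcal C$ if it admits an algorithm RegBPI with the following property. Given any Markov $\tilde\pi$ and any $\lambda\le H$, it plays $\tilde O(\mathcal C/(\lambda\varepsilon))$ episodes and returns $\hat\pi$ such that $V^\star_{\tilde\pi,\lambda}-V^{\hat\pi}_{\tilde\pi,\lambda}\le\varepsilon$ with probability at least $1-\delta$.

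For linear MDPs with a fixed initial state and noiseless rewards, Theorem 3 of Tiapkin et al. (2024) gives $\mathcal C=H^5d^2$. Their smoothness argument, combined with least squares, also handles nonlinear classes.

**Proposition 2.** (i) Exogenous classes have regularized complexity $AHd$.

(ii) Suppose that the classes in Assumption 1 are complete. Suppose also that, at every step, the state-action law of every policy is at most $C_{\rm cov}$ times that of one known policy. Then the class has regularized complexity $C_{\rm cov}H^6d$.

> **Algorithm 2: Demonstration-regularized RL with $B$ bits**
>
> 1. Compute the checkpoint of Theorem 1 with tolerance $\xi=\varepsilon/8$ and failure probability $\delta/2$.
> 2. Set $\lambda=\min\{H,\varepsilon/(8\kappa)\}$.
> 3. If $\lambda=H$, output $\tilde\pi$. Otherwise output $\mathrm{RegBPI}(\tilde\pi,\lambda,\varepsilon/2,\delta/2)$.

**Theorem 3.** Suppose that a class satisfies Assumption 1 and has regularized complexity $\mathcal C$. Then Algorithm 2 is an $(\varepsilon,\delta)$-PAC two-stage algorithm with
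$$T=\tilde O\left(\frac{\mathcal CH}{\varepsilon^2}\min\Big\{1,\ \frac dN+\frac{dH}{B}\Big\}\right).$$
For a linear MDP and an optimal expert, the $\tilde O(dH)$-bit checkpoint of Theorem 2 gives the same accuracy and confidence with $T=\tilde O(\mathcal C\,dH^4/(N\varepsilon^2))$.

The proofs are in Appendix B. In linear MDPs with $B=NH$, the first bound is $\tilde O(H^6d^3/(N\varepsilon^2))$. This is the rate of Tiapkin et al. (2024), without their assumption that the expert is log-linear.

## 5 Limits of two-stage training

In this section we show that the term $dH/B$ is unavoidable. The proof combines the index problem of one-way communication (see Kremer et al., 1999) with the bandit lower bound technique of Auer et al. (2002).

**Hard instances** Fix integers $m\ge1$ and $n\ge2$, a precision $\varepsilon\le H/(32n)$, and $\Delta=8n\varepsilon/H\le1/4$. At each step the state is drawn independently and uniformly from $[m]\times[n]$. We call a pair $c=(h,i)\in[H]\times[m]$ a *row*. Each row has a relevant column $J_c\in[n]$ and a correct action $Y_c\in\mathcal A$. Rewards are Bernoulli with means
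$$r_h((i,j),a)=\tfrac12-\Delta\,\mathbf 1\{j=J_{h,i},\ a\ne Y_{h,i}\}.\tag{3}$$
This is an exogenous class with $d=m\log(nA)$. An optimal expert must play $Y_c$ in the relevant column and may do anything elsewhere. Set
$$B_0=\frac{Hm(n-1)}{32},\qquad T_0=\frac{mH^2}{n\varepsilon^2}.$$

**Theorem 4.** Suppose that an algorithm plays $T$ episodes and returns an $\varepsilon$-optimal policy with probability at least $7/8$, for every MDP of the form (3) and every deterministic optimal expert.

(i) If it is a two-stage algorithm with $\min\{B,NH\log A\}\le B_0$, then $T\ge2^{-13}AT_0$. This holds even if the demonstrations include rewards and the agent is told all relevant columns.

(ii) If it has unlimited access to demonstrations at all times, but its output is obtained by a fixed decoder from at most $B_0$ bits, then $T\ge2^{-15}T_0$.

Let $T^\star$ be the least number of episodes such that every exogenous class with parameters $d,A,H$ admits an $(\varepsilon,1/8)$-PAC two-stage algorithm using $N$ demonstrations and $B$ bits.

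**Corollary 1.** Let $\rho=\min\{1,d/N_{\rm eff}\}$ and $\bar n=2+\lceil32N_{\rm eff}\log(eA)\rceil$, and assume $d\ge\log(A\bar n)$. There is a polylogarithmic factor $\Gamma$ such that
$$T^\star=\tilde\Theta\Big(\frac{AdH^2\rho}{\varepsilon^2}\Big)\ \text{ if }\varepsilon\le H\rho/\Gamma,\qquad\qquad T^\star=0\ \text{ if }\varepsilon\ge\Gamma H\rho.$$

In the worst case, a $B$-bit checkpoint is therefore worth about $B/H$ demonstrations at most, however many were used to train it. Moreover, KL-regularization toward a suitable reference is minimax optimal, up to logarithmic factors, among all uses of such a checkpoint. The proofs for this section are in Appendix C.

**Remark 2** (Mild nonlinearity suffices). The rewards (3) are $(2m+1)$-sparse combinations of a constant, state indicators and state-action indicators. For $m=1$ and $A=2$, they are also an affine function of one ReLU unit. Indeed, encode state-action pairs as $x\in\{\pm1\}^D$ with $D=\lceil\log_2(2n)\rceil$. The indicator in (3) is then $\max\{0,\langle x,x_0\rangle-D+1\}$ for some $x_0$, and $B_0$ is exponential in $D$. So Theorem 2 has no analogue for these classes.

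**Remark 3** (Other training schedules). For exogenous classes, the output of Algorithm 2 takes $B+O(dH)$ bits. If $A$ is constant and $B\ge dH$, no interleaving of imitation and RL with an output of that size beats the worst-case rate by more than logarithmic factors. This follows from part (ii), together with part (i) applied to a checkpoint that stores the whole dataset.

**Order of the stages** A *reversed* algorithm plays its episodes first. It passes a message to a second stage, which sees only this message and the demonstrations and then outputs a policy.

**Theorem 5.** (i) Every exogenous class admits an $(\varepsilon,\delta)$-PAC reversed algorithm with an $O(dH)$-bit message and $T=\tilde O(AdH^2\min\{1,d/N\}/\varepsilon^2)$.

(ii) If $N\ge18mn\log(2Hm/\delta)$, the class (3) admits an $(\varepsilon,\delta)$-PAC reversed algorithm with $T=\lceil T_0\log(4Hmn/\delta)\rceil$. Its message and its output each take at most $Hm\lceil\log_2(nA)\rceil$ bits.

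Part (i) says that in exogenous classes, reward data can always be compressed to the size of the task, whereas demonstrations cannot.

Part (ii) gives an exponential separation. Take $H=m=1$, $\varepsilon=1/(32n)$, $\delta=1/8$ and $A=2^L$, so that an action is an $L$-bit response. The reversed algorithm uses $O(n\log n)$ episodes and demonstrations, and $L+\lceil\log_2n\rceil$ bits. In the usual order, every algorithm with at most $(n-1)/32$ bits needs $n2^L/8$ episodes, even with unlimited demonstrations. Here $n$ may be any polynomial in $L$.

## 6 Conclusion

We determined the worst-case trade-off between demonstrations, checkpoint size and episodes, and showed that demonstration-regularized RL attains it without any model of the expert. The results have three limitations.

First, the bounds match only up to logarithmic factors, including powers of $\log A$, and the match is established on exogenous classes. Second, Algorithm 1 keeps a weight for every element of a cover, so its running time and working memory are exponential in $d$ in general. Third, we do not characterize the best checkpoint size for each individual class. It would be interesting to understand the classes that lie between the linear case and the worst case.

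# Appendix

## A Compressing demonstrations

### A.1 Proof of Proposition 1

Write $\nu=\nu_h$ and $u_{t,f}=u_{\pi^t,f}$, and denote integration against $\nu$ by $\nu(\cdot)$. Let $z_{t,i}$ be the $i$-th pair of round $t$, and let $w_{t,i}$ be the law recorded just before this pair is used. For $|x|\le1/2$ we use
$$\frac1{1-x}\le1+x+2x^2,\qquad\log(1+x)\ge x-x^2.\tag{4}$$

**Step 1. The payoff.** Every iterate satisfies $\pi^t\ge1/((k+1)A)\ge e^{-K}$, and so does $\bar\pi$. Let $y=(f-\log\pi^te^f)/K$. Then $\pi^te^{Ky}=1$ at every state, so $y\le1$ and $|u_{t,f}|\le1$. Moreover, $0\le1+u_{t,f}\le e^y$. Since $K\ge2$, Jensen's inequality gives $\pi^t(1+u_{t,f})^2\le\pi^te^{2y}\le1$. In particular,
$$\pi^tv_t(s)\le0\quad\text{for all }s.$$

**Step 2. The policy update.** By Step 1, the denominator $1+\eta\pi^tv_t$ lies in $(0,1]$. Hence, at every pair $(s,a)$,
$$1\ge\pi^{k+1}\ge\frac1A\Big(\frac k{k+1}\Big)^k\prod_{t=1}^k(1+\eta v_t)\ge\frac1{eA}\prod_{t=1}^k(1+\eta v_t).$$
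Since $v_t^2\le\frac94u_t^2$, (4) gives $\log(1+\eta v_t)\ge\eta(u_t+u_t^2/4)$. Taking logarithms and integrating,
$$\eta\sum_t\nu(u_t+u_t^2/4)\le\log(eA).\tag{5}$$

**Step 3. Drawing the functions.** Let $X_t(f)=\nu(u_{t,f}+2\eta u_{t,f}^2)$. Then $|X_t(f)|\le9/8$ and $X_t(f)^2\le2\nu(u_{t,f}^2)$. By (4),
$$-\log\big(1-\eta X_t(f_t)\big)\le\eta\,\nu(u_t+4\eta u_t^2)=\eta\,\nu(u_t+u_t^2/4).$$
Given everything that precedes the draw of $f_t$, the mean of $1-\eta X_t(f_t)$ is at most $\exp(-\eta\,\bar w_tX_t)$. By Lemma 3 and (5), with probability at least $1-\delta/3$,
$$\eta\sum_t\bar w_tX_t\le\log(3eA/\delta).\tag{6}$$

**Step 4. The weight update.** Let $\phi_{t,i}(f)=1/(1-\eta u_{t,f}(z_{t,i}))$ and $M_{t,i}=\sum_fw_{t,i}(f)\phi_{t,i}(f)$. The normalizing constants telescope:
$$\prod_{t,i}M_{t,i}=\frac1{|\mathcal F|}\sum_{f}\prod_{t,i}\phi_{t,i}(f).$$
By (4), the conditional mean of $M_{t,i}$ is at most $\exp(\eta\,w_{t,i}X_t)$. By Lemma 3, with probability at least $1-\delta/3$, every $f$ satisfies
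$$\sum_{t,i}\log\phi_{t,i}(f)\le\log|\mathcal F|+\sum_{t,i}\log M_{t,i}\le\eta b\sum_t\bar w_tX_t+\log(3|\mathcal F|/\delta).\tag{7}$$

**Step 5. Passing to expectations.** The conditional mean of $1/\phi_{t,i}(f)$ is at most $\exp(-\eta\,\nu(u_{t,f}))$. By Lemma 3 and a union bound, with probability at least $1-\delta/3$, every $f$ satisfies
$$\eta b\sum_t\nu(u_{t,f})\le\sum_{t,i}\log\phi_{t,i}(f)+\log(3|\mathcal F|/\delta).\tag{8}$$
Combining (6), (7) and (8) gives
$$\eta b\sum_t\nu(u_{t,f})\le2\log(3|\mathcal F|/\delta)+b\log(3eA/\delta).$$
The map $\pi\mapsto G_h(\pi,f)$ is convex, and $G_h(\pi^t,f)\le K\nu(u_{t,f})$. Therefore $G_h(\bar\pi,f)\le\frac Kk\sum_t\nu(u_{t,f})$. The claim follows from $bk\ge N/2$. ∎

### A.2 Proof of Theorem 1

Since $\tilde\pi\ge e^{-K}$, every policy satisfies $\mathrm{KL}_{\rm traj}(\pi\|\tilde\pi)\le HK$. If $\kappa=HK$, take an optimal policy for $\pi^\dagger$.

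Otherwise $k\ge1$. By Proposition 1 and a union bound over the steps, with probability at least $1-\delta$,
$$\sum_h\max_{f\in\mathcal F_h}G_h(\tilde\pi_h,f)\le\kappa/2.$$
This bound is uniform in $f$, so it does not matter that $Q^\star_{\tilde\pi,\lambda,h}$ depends on the data. The map $f\mapsto G_h(\pi,f)$ is $2$-Lipschitz in the sup-norm. Replacing each function in (2) by its approximation in the cover gives
$$V^{\pi^{\rm E}}\le V^\star_{\tilde\pi,\lambda}+\lambda\kappa/2+\xi\qquad\text{for }\lambda\in\Lambda.$$
The value $V^\star_{\tilde\pi,\lambda}$ is nonincreasing in $\lambda$, and $\Lambda$ meets $[\lambda,2\lambda]$ for every $\lambda\in[\lambda_0,N]$. Hence
$$V^{\pi^{\rm E}}\le V^\star_{\tilde\pi,\lambda}+\lambda\kappa+\xi\qquad\text{for }\lambda\in[\lambda_0,N].\tag{9}$$

Let $\pi_\lambda$ be the optimal regularized policy, and set
$$c(\lambda)=\mathrm{KL}_{\rm traj}(\pi_\lambda\|\tilde\pi)=(V^{\pi_\lambda}-V^\star_{\tilde\pi,\lambda})/\lambda.$$
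Backward induction in (1) and dominated convergence show that $c$ is continuous. Also, $c(N)\le H/N\le\kappa$.

If $c(\lambda_0)\le\kappa$, take $\pi^\dagger=\pi_{\lambda_0}$. Its value is at least $V^\star_{\tilde\pi,\lambda_0}\ge V^\star-\lambda_0HK=V^\star-\xi$.

Otherwise $c(\lambda)=\kappa$ for some $\lambda\in[\lambda_0,N]$. Take $\pi^\dagger=\pi_\lambda$. Its value is $V^\star_{\tilde\pi,\lambda}+\lambda\kappa$, which is at least $V^{\pi^{\rm E}}-\xi$ by (9).

Finally, $1/k\le1/N+2H\ell/B$ if $k\ge1$, and $H\ell/B>1$ if $k=0$. This gives the stated order of $\kappa$. ∎

### A.3 Proof of Theorem 2

Write $\hat{\mathbb E}$ for the average over the demonstrations. Let $Q_h=Q^\star_{\tilde\pi,\lambda,h}$ and $D_h=V_h^\star-V^\star_{\tilde\pi,\lambda,h}$. Since $\tilde\pi\ge e^{-K}$, we have $0\le D_h\le\lambda HK$. Set $x_h=\hat{\mathbb E}[p_{h-1}D_h]$, so that $x_1=V^\star-V^\star_{\tilde\pi,\lambda}$ and $x_{H+1}=0$.

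**Step 1. Matching features.** At the penalized minimizer, $\|\nabla\mathcal L_h\|_2\le\alpha$. The Hessian of $\mathcal L_h$ is an average of covariance matrices of $\psi$, so the gradient is $1$-Lipschitz. After rounding,
$$\big\|\hat{\mathbb E}[\psi(s_h,a_h)-\sigma_{w_h}\psi(s_h)]\big\|_2=\|\nabla\mathcal L_h(w_h)\|_2\le2\alpha.$$
By Definition 2, it follows that
$$\hat{\mathbb E}[Q_h(s_h,a_h)-\sigma_{w_h}Q_h(s_h)]\le4\alpha H\sqrt d=\frac{\xi}{eH}.$$
Since $\tilde\pi_h\ge\frac N{N+1}\sigma_{w_h}$, Jensen's inequality in (1) gives $V^\star_{\tilde\pi,\lambda,h}\ge\sigma_{w_h}Q_h-\lambda/N$. Using $V_h^\star-Q_h=g_h+p_hD_{h+1}$, we obtain
$$\hat{\mathbb E}[D_h(s_h)]\le\hat{\mathbb E}[g_h]+x_{h+1}+\frac{\xi}{eH}+\frac\lambda N.\tag{10}$$

**Step 2. Concentration.** Fix a step and one of the at most $2^{B_{\rm lin}}$ checkpoints, so that $D_h$ is deterministic. For a random variable $X\in[0,1]$, convexity gives
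$$\mathbb Ee^{-X/H}\le1-(1-e^{-1/H})\,\mathbb EX\le\exp\big(-\mathbb EX/(H+1)\big).$$
Apply this to $X=D_h(s_h)/(\lambda HK)$ in each demonstration, conditionally on the preceding state and action. Let $\gamma=B_{\rm lin}+\log(H/\delta)$. By Lemma 3 and a union bound, with probability at least $1-\delta$, for all steps and all checkpoints,
$$x_h\le\Big(1+\frac1H\Big)\Big(\hat{\mathbb E}[D_h(s_h)]+\frac{\lambda H^2K\gamma}{N}\Big).\tag{11}$$

**Step 3. Unrolling.** By (10), (11) and $(1+1/H)^H\le e$,
$$x_1\le e\,\hat{\mathbb E}\sum_hg_h+\xi+\frac{e\lambda H(1+H^2K\gamma)}{N}.$$
The last term is at most $\lambda\kappa_{\rm lin}$, since $K\gamma\ge2$. The variable $\hat{\mathbb E}\sum_hg_h$ is nonnegative, and its mean is $\varepsilon_{\rm E}$ by telescoping. Markov's inequality completes the proof. ∎

## B Demonstration-regularized RL

### B.1 Proof of Theorem 3

**Lemma 1.** For $\lambda=H$ and any Markov policy $\tilde\pi$, we have $V^\star-V^{\tilde\pi}\le2(V^\star-V^\star_{\tilde\pi,\lambda})$.

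*Proof.* Let $D_h=V_h^\star-V^\star_{\tilde\pi,\lambda,h}$ and $U_h=V_h^\star-V_h^{\tilde\pi}$. We show by backward induction that $e^{-D_h/H}\le1-U_h/(2H)$. This is clear for $h=H+1$.

Let $x=p_hU_{h+1}/(2H)$ and $y=g_h/(2H)$. Both are nonnegative, and $x+y=(V_h^\star-Q_h^{\tilde\pi})/(2H)\le1/2$. Hence $(1-x)/(1-x-y)\le1+2y\le e^{2y}$. By (1), Jensen's inequality and the induction hypothesis,
$$e^{-D_h/H}=\tilde\pi_h\,e^{-(g_h+p_hD_{h+1})/H}\le\tilde\pi_h\big[e^{-2y}(1-x)\big]\le\tilde\pi_h[1-x-y]=1-\frac{U_h}{2H}.$$
Since $e^{-t}\ge1-t$, this gives $U_1\le2D_1$. ∎

On the event of Theorem 1,
$$V^\star_{\tilde\pi,\lambda}\ge V^{\pi^\dagger}-\lambda\kappa\ge V^\star-\varepsilon_{\rm E}-\xi-\lambda\kappa\ge V^\star-\varepsilon/2.\tag{12}$$
If $\lambda=H$, Lemma 1 shows that $\tilde\pi$ is $\varepsilon$-optimal. Otherwise, with probability at least $1-\delta/2$, RegBPI returns a policy with $V^{\hat\pi}\ge V^{\hat\pi}_{\tilde\pi,\lambda}\ge V^\star-\varepsilon$. It uses $\tilde O(\mathcal C/(\lambda\varepsilon))=\tilde O(\mathcal C\kappa/\varepsilon^2)$ episodes.

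For the second claim, replace $\kappa$ by $\kappa_{\rm lin}$ and apply Theorem 2 with $\delta/4$ in place of $\delta$. It gives the conclusion of (12) directly. ∎

### B.2 Proof of Proposition 2

Write $Q_h=Q^\star_{\tilde\pi,\lambda,h}$. Given estimates $\hat Q_h$, let $\hat\pi_h\propto\tilde\pi_h\exp(\hat Q_h/\lambda)$. At each state, Hoeffding's lemma gives
$$V^\star_{\tilde\pi,\lambda,h}-\hat\pi_hQ_h+\lambda\,\mathrm{KL}(\hat\pi_h\|\tilde\pi_h)=\lambda\log\hat\pi_he^{(Q_h-\hat Q_h)/\lambda}-\hat\pi_h(Q_h-\hat Q_h)\le\frac{\max_a(Q_h-\hat Q_h)^2}{2\lambda}.$$
Summing along a trajectory of $\hat\pi$, as in Tiapkin et al. (2024), we get
$$V^\star_{\tilde\pi,\lambda}-V^{\hat\pi}_{\tilde\pi,\lambda}\le\frac1{2\lambda}\sum_h\mathbb E_{\hat\pi}\max_a(Q_h-\hat Q_h)^2(s_h,a).\tag{13}$$

**Part (i).** Play uniformly random actions for $T$ episodes. Fit $\hat r_h\in\mathcal R_h$ by least squares, and output $\hat\pi_h\propto\tilde\pi_h\exp(\hat r_h/\lambda)$. The difference $Q_h-r_h$ is constant, so (13) applies with $Q_h-\hat Q_h=r_h-\hat r_h$. The law of $s_h$ does not depend on the policy. Bounding the maximum over actions by their sum and using Lemma 4, with probability at least $1-\delta$ the right side of (13) is at most
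$$\frac{8AH(d+\log(H/\delta))}{\lambda T}.$$

**Part (ii).** Proceed backward in $h$, using $T'$ fresh episodes of the known policy for each step. Let $\hat V_{H+1}=0$ and $\hat V_h=\lambda\log\tilde\pi_h\exp(\hat Q_h/\lambda)$. To obtain $\hat Q_h$, regress the observed reward plus $\hat V_{h+1}(s_{h+1})$ on a $1/T'$-cover contained in $\mathcal Q_h$.

Let $\beta_h=\hat Q_h-r_h-p_h\hat V_{h+1}$. By completeness and Lemma 4, with probability at least $1-\delta$, every $\beta_h$ has second moment $\tilde O(H^2d/T')$ under the known policy. Also,
$$|\hat Q_h-Q_h|\le|\beta_h|+p_h\max_a|\hat Q_{h+1}-Q_{h+1}|.$$
So $\max_a|\hat Q_h-Q_h|$ is at most the optimal value at step $h$ for the rewards $|\beta_{h'}|$. Follow $\hat\pi$ before step $h$, and an optimal policy for these rewards from step $h$ on. Jensen's inequality then bounds each expectation in (13) by
$$\sup_\pi\mathbb E_\pi\Big(\sum_{h'}|\beta_{h'}|\Big)^2=\tilde O(C_{\rm cov}H^4d/T').$$
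Summing over $h$ and using $T=HT'$ proves the claim. ∎

## C Limits of two-stage training

### C.1 Proof of Theorem 4

Draw the columns $J=(J_c)$ and a table of actions $Z=(Z_{c,j})$ independently and uniformly. Set $Y_c=Z_{c,J_c}$. At step $h$ and state $(i,j)$, the expert plays $Z_{(h,i),j}$. This expert is deterministic and optimal.

In this class a mixture of policies has the same value as its statewise average, so we may assume that $\hat\pi$ is Markov. For $c=(h,i)$, let $q_c=\hat\pi_h(Y_c\mid i,J_c)$, and let $q$ be the average of $q_c$ over the $Hm$ rows. Then
$$V^\star-V^{\hat\pi}=\frac{H\Delta}{n}(1-q)=8\varepsilon(1-q).\tag{14}$$
The hypothesis therefore implies
$$\mathbb Eq\ge(7/8)^2>3/4.\tag{15}$$

We measure mutual information in nats. Since $\Delta\le1/4$, the KL-divergence between Bernoulli laws with means $1/2$ and $1/2-\Delta$ is at most $4\Delta^2$, in either direction.

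**Lemma 2.** Suppose that $(W,Z)$ is independent of $J$. Let $I_c=I(Y_c;W\mid J,Y_{-c})$, where $Y_{-c}$ omits row $c$. Then $\sum_cI_c\le I(Z;W)/(n-1)$.

*Proof.* Fix a choice of columns $\mathbf j=(j_c)$. Let $Z_{\mathbf j}$ be the selected entries, and let $Z_{\mathbf j,-c}$ omit row $c$. Define
$$\iota(c,j,\mathbf j)=I(Z_{c,j};W\mid Z_{\mathbf j,-c}).$$
The entries of $Z$ are independent, so conditioning on further entries other than $Z_{c,j}$ can only increase this quantity. The chain rule over the unselected entries gives
$$\sum_c\sum_{j\ne j_c}\iota(c,j,\mathbf j)\le I(Z;W\mid Z_{\mathbf j})\le I(Z;W).$$
The quantity $\iota(c,j,\mathbf j)$ does not depend on $j_c$, and its average over uniform $j$ and $\mathbf j$ is $I_c$. Averaging the display over $\mathbf j$ yields $(n-1)\sum_cI_c\le I(Z;W)$. ∎

**Part (i).** We count the shared seed as part of $W$. The law of the demonstrations depends only on $Z$. This remains true if they include rewards, because every expert action has mean reward $1/2$. Thus $(W,Z)$ is independent of $J$. The demonstrated states and rewards are independent of $Z$, so
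$$I(Z;W)\le\min\{B,NH\log A\}\le B_0.$$

Fix a row $c$. We compare the true law $P$ of $(W,J,Y,\text{episodes},\hat\pi)$ with two modifications.

Under $P_c'$, the action $Y_c$ is redrawn independently and uniformly before the episodes are played. The conditional law of the episodes and the output given $(W,J,Y)$ is unchanged. Hence
$$\mathrm{KL}(P\|P_c')=I(Y_c;W,J,Y_{-c})=I_c.$$

The law $P_c''$ is the same as $P_c'$, except that every action in the relevant column of row $c$ has mean $1/2-\Delta$. Under $P_c''$, the action $Y_c$ is uniform and independent of everything else. So $q_c$ has mean $1/A$, and the agent plays $Y_c$ at that step and state $T/(mnA)$ times on average. By the chain rule,
$$\mathrm{KL}(P_c''\|P_c')\le\frac{4\Delta^2T}{mnA}.$$

Apply Pinsker's inequality twice and average over the rows. By Jensen's inequality and Lemma 2,
$$\mathbb Eq\le\frac1A+\sqrt{\frac{B_0}{2Hm(n-1)}}+\sqrt{\frac{2\Delta^2T}{mnA}}\le\frac58+\sqrt{\frac{2\Delta^2T}{mnA}}.$$
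With (15), this gives $T\ge mnA/(128\Delta^2)=2^{-13}AT_0$.

**Part (ii).** Give the algorithm the whole table $Z$, from which it can generate demonstrations. Let $W$ be its final description, together with any seed shared with the decoder. Let $P$ be the joint law of $Z$, $J$, the episodes and $W$. For $c=(h,i)$, set
$$\bar q_c=\frac1n\sum_j\hat\pi_h(Z_{c,j}\mid i,j).$$
Independence of the entries gives $\sum_{c,j}I(Z_{c,j};W)\le I(Z;W)\le B_0$. By the inequalities of Pinsker and Jensen,
$$\frac1{Hm}\sum_c\mathbb E\bar q_c\le\frac1A+\sqrt{\frac{B_0}{2Hmn}}\le\frac58.$$

Let $P_c^0$ be the law in which all rewards in row $c$ have mean $1/2$. Under $P_c^0$, the column $J_c$ is independent of $(W,Z)$, so $q_c$ and $\bar q_c$ have the same mean. Moreover, $\mathrm{KL}(P_c^0\|P)\le4\Delta^2T/(mn)$. Applying Pinsker's inequality to both $q_c$ and $\bar q_c$, we get
$$\mathbb Eq\le\frac58+2\sqrt{\frac{2\Delta^2T}{mn}}.$$
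With (15), this gives $T\ge mn/(512\Delta^2)=2^{-15}T_0$. ∎

### C.2 Proof of Corollary 1

The upper bound follows from Theorem 3 and Proposition 2(i).

For the lower bound, take
$$m=\Big\lfloor\frac{d}{\log(A\bar n)}\Big\rfloor\ge1,\qquad n=2+\Big\lceil\frac{32N_{\rm eff}\log(eA)}{m}\Big\rceil\le\bar n.$$
Then $m\log(nA)\le d$ and
$$\min\{B,NH\log A\}\le HN_{\rm eff}\log(eA)\le B_0.$$
Also, $m=\tilde\Omega(d)$ and $1/n=\tilde\Omega(\rho)$. For a large enough polylogarithmic $\Gamma$, the condition $\varepsilon\le H\rho/\Gamma$ implies $\varepsilon\le H/(32n)$. Theorem 4(i) then gives $T^\star=\tilde\Omega(AdH^2\rho/\varepsilon^2)$.

In an exogenous class, every value is a sum of the values of $H$ one-step problems. Applying Lemma 1 to each of them shows that its conclusion holds with $\lambda=1$. If $\kappa\le\varepsilon/8$, then (12) also holds with $\lambda=1$, so $\tilde\pi$ is $\varepsilon$-optimal without any episodes. Since $\kappa=\tilde O(H\rho)$, this proves the second claim. ∎

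### C.3 Proof of Theorem 5

**Part (i).** The episodes in Proposition 2(i) do not depend on the reference policy, and their number is known in advance. Play them first and send the indices of $\hat r_1,\dots,\hat r_H$. The second stage builds $\tilde\pi$ with $k=N$ and returns the output of Algorithm 2.

**Part (ii).** The first stage plays uniformly random actions. For each row $c$ and column $j$, let $S_{c,j}$ be the sum, over the visits to the corresponding step and state, of $1/2$ minus the observed reward. This is a sum of $T$ independent terms, each bounded by $1/2$ in absolute value and with variance at most $1/(4mn)$.

Set $\tau=T\Delta/(4mn)$. The mean of $S_{c,j}$ is zero for $j\ne J_c$. For $j=J_c$ it equals $T\Delta(1-1/A)/(mn)\ge2\tau$. Bernstein's inequality gives
$$\mathbb P\big(|S_{c,j}-\mathbb ES_{c,j}|\ge\tau\big)\le2\exp\Big(-\frac{T\Delta^2}{9mn}\Big)\le\frac{\delta}{2Hmn},$$
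where we used $9mn/\Delta^2\le T_0$. So, with probability at least $1-\delta/2$, the largest $S_{c,j}$ in each row identifies $J_c$. The message lists these columns.

In each row, the second stage selects the action that was demonstrated most often in the listed column. It outputs the policy that plays this action throughout the row. Both the message and the output have the stated size.

Let $e_c$ be the probability that the expert does not play $Y_c$, given that it is in the relevant column of row $c$. By (14) applied to the expert, the average of the $e_c$ is at most $1/32$. Hence at most a $3/32$ fraction of the rows have $e_c>1/3$.

Fix a row with $e_c\le1/3$. For one demonstration, let $X=1$ if it plays $Y_c$ in the relevant column, $X=-1$ if it plays another action there, and $X=0$ otherwise. Then
$$\mathbb E\,2^{-X/2}\le1-\frac{1-2\sqrt2/3}{mn}\le\exp\Big(-\frac1{18mn}\Big).$$
By Markov's inequality, $Y_c$ fails to have a strict majority with probability at most $e^{-N/(18mn)}\le\delta/(2Hm)$. Altogether, $q\ge29/32$ with probability at least $1-\delta$, and (14) shows that the output is $\varepsilon$-optimal. ∎

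## D Deviation inequalities

Both lemmas are standard.

**Lemma 3.** Let $\phi_1,\dots,\phi_T$ be positive random variables adapted to a filtration. Suppose that the conditional mean of $\phi_i$ given the past is at most $e^{a_i}$, where $a_i$ is predictable. Then, with probability at least $1-\delta$,
$$\sum_i\log\phi_i\le\sum_ia_i+\log(1/\delta).$$

*Proof.* The product $\prod_i\phi_ie^{-a_i}$ has mean at most one. Apply Markov's inequality. ∎

**Lemma 4.** Consider $T$ i.i.d. pairs $(x,y)$ with $y\in[0,1]$ and $f^\star(x)=\mathbb E[y\mid x]$. Let $\mathcal G$ be a finite set of $[0,1]$-valued functions, one of which is within $\alpha$ of $f^\star$ in the sup-norm. With probability at least $1-\delta$, the least-squares estimate $\hat f\in\mathcal G$ satisfies
$$\mathbb E_x(\hat f-f^\star)^2\le4\alpha+\frac{16\log(|\mathcal G|/\delta)}{T}.$$

*Proof.* Let $X_f=(f(x)-y)^2-(f^\star(x)-y)^2\in[-1,1]$. Then $\mathbb EX_f=\mathbb E_x(f-f^\star)^2$ and $\mathbb EX_f^2\le4\,\mathbb EX_f$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-X_f/8}\le e^{-\mathbb EX_f/16}$. By Lemma 3 and a union bound, with probability at least $1-\delta$, every $f\in\mathcal G$ satisfies
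$$\frac{T\,\mathbb EX_f}{16}\le\frac18\sum_{i=1}^TX_{f,i}+\log(|\mathcal G|/\delta).$$
For the least-squares estimate, the sum on the right is at most $2T\alpha$. ∎
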